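# The Price of Forgetting in Decentralized Stochastic Control with Word-of-Mouth Communication

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how much a team with word-of-mouth communication loses when its agents keep only a clock and the observations and actions of the last $R$ time steps. We consider finite, time-invariant systems with bounded costs and alphabets, conditionally independent sensors, and bounded likelihood ratios in the transitions and sensors. If some delay exceeds one step, the worst-case loss per step over this class has exact order $R^{-2-1/h}$. The integer $h$, which we call the relay number, depends only on the network. It equals $D-1$ for $D$-step delayed sharing and for trees with symmetric delays and diameter $D$, and it is unbounded among networks of diameter three. The worst systems have sensor readings that become rare as $R$ grows. For each fixed system in the class, the loss decays exponentially.

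## I. Introduction

Teams of vehicles, drones, and sensors often act on information that reaches them through a chain of neighbors. Dave and Malikopoulos [1] model this as *word-of-mouth communication*: every observation and action spreads through a network along the paths of least delay. Their agents have perfect recall, and their aim is to find control laws whose domains do not grow with time.

The simplest such domain is a sliding window of recent data. It has a practical advantage over a recursively updated statistic, since a drone that restarts can resume from a short log of messages. In this paper, we ask how long the window must be, and how the answer depends on the network.

We study systems that forget their own past exponentially fast, so one might expect the loss to be exponentially small, uniformly over the class. This is true only when all delays equal one. Otherwise, the agents can carry old information in the actions that they *would* take after rare observations. Those actions leave no trace in a typical window, and the network determines how valuable such information can be.

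### A. Related Work

Three lines of work bear on our question.

The first derives exact structural results. Varaiya and Walrand [2] showed that the separation valid for one-step delayed sharing fails for longer delays. Aicardi, Davoli, and Minciardi [3], for observed states, and Nayyar, Mahajan, and Teneketzis [4], in general, obtained sufficient statistics that include partially evaluated past control laws. The common information approach [5] extends this method. Our dynamic program is a version of the second structural result of [4]. From [1] we use only the model.

The second studies finite windows for one decision maker. Kara and Yüksel [6] and Demirci, Kara, and Yüksel [7] bound the loss in terms of filter stability, and obtain exponential rates when the filter is exponentially stable.

The third, which is closest to our work, extends these bounds to teams. Mrani-Zentar and Yüksel [8] treat one-step delayed and periodic sharing. Liu and Zhang [9] truncate the common information under an observability assumption. In their team examples with longer delays, at most one agent controls the state and the rewards are additive over agents. These results do not give a rate that depends on the topology of a network.

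We also borrow several ideas. The use of Birkhoff's theorem [10] for filters is standard [11]. Recovering a hidden state by discarding inconsistent candidates is familiar from the synchronization of finite-state sources [12]. Swapping two configurations on a connected set comes from disagreement percolation [13].

### B. Contributions

The contributions of this paper are the following.

1. We introduce the relay number $h$ of a network. For the systems satisfying Assumptions 1–3 below, and every network with a delay above one, we prove matching upper and lower bounds of order $R^{-2-1/h}$ on the worst-case loss (Theorem 1).
2. We determine $h$ for all two-agent networks, bidirectional trees, uniform delayed sharing patterns, and networks with largest delay two (Theorem 2). We also show that adding links can increase $h$ by an arbitrary amount.

### C. A Two-Agent System

We first explain the exponent informally. Two agents hear each other with delay two. They see a common sequence of coin tosses, and each has a private alarm that rings with probability $q$ per step. An agent must play $0$ unless her alarm has just rung. When two alarms ring close together, the two actions must differ by the parity of the coins seen between them.

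With perfect recall, an alarmed agent reports the parity of all past coins and is never penalized. If $q$ is a small multiple of $1/R$, however, most windows contain no report, and the parity cannot be recovered. The agents must then restart their count about once every $R$ steps. A restart is penalized when an alarm rings on each side of it. The loss per step is about $q^2/R\approx R^{-3}$.

Now let the delay be three, and ask for a report only when an agent knows of *two* recent alarms. Reports remain hidden if $q^2\approx 1/R$. Two reports can now share one alarm while each agent is unaware of the other's second alarm. A restart is then exposed by three alarms, and the loss is about $q^3/R\approx R^{-5/2}$.

The relay number is the largest number of alarms that can be passed forward in this way, one alarm at a time.

### D. Organization

Section II gives the model. Section III introduces relays and the prescription problem. Section IV determines the worst-case loss, and Section V evaluates the relay number. Section VI concludes. The longer proofs are in the appendices.

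## II. Problem Formulation

### A. Network Description

The agents $\mathcal K=\{1,\dots,K\}$, $K\ge2$, form a strongly connected directed graph whose links have positive integer delays. Let $d^{[j,k]}$ be the least total delay of a path from $j$ to $k$, with $d^{[k,k]}=0$. The largest delay and the largest round-trip delay are
$$D:=\max_{j,k}d^{[j,k]},\qquad \bar D:=\max_{j,k}\big(d^{[j,k]}+d^{[k,j]}\big).$$

### B. System Description

At times $t=0,\dots,T-1$, the system has a state $X_t$ in a finite set, with an arbitrary initial distribution. Agent $k$ obtains a reading $Y^k_t\in\mathcal Y^k$ with distribution $o^k(\cdot\,|X_t)$ and selects an action $U^k_t\in\mathcal U^k$. We write $Y_t$ and $U_t$ for the vectors of all readings and actions. The team pays $c(X_t,U_t)\in[0,1]$, and the next state has distribution $p(\cdot\,|X_t,U_t)$. All agents know the system and the network.

### C. Assumptions

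Fix an integer $n\ge4$ and a number $\alpha\in(0,1)$.

**Assumption 1.** Each of the sets $\mathcal Y^k$ and $\mathcal U^k$ has at most $n$ elements.

**Assumption 2.** Given $X_t$, the readings $Y^1_t,\dots,Y^K_t$ are independent of each other and of the past.

This is the independence of sensor noises assumed in [1].

**Assumption 3.** For all values of the arguments,
$$p(x'|x,u)\ge\alpha\,p(x'|\tilde x,\tilde u),\qquad o^k(y|x)\ge\alpha\,o^k(y|\tilde x).$$

We call such a system *regular*. The number of states is unrestricted, and readings may be arbitrarily rare. We delete readings that have probability zero. Throughout, $C$ and $\kappa$ denote positive constants that depend only on the network, $n$, and $\alpha$. Their values may change from line to line.

### D. Information Structure of the System

As in [1], the memory of agent $k$ is
$$M^k_t:=\big\{Y^j_{0:t-d^{[j,k]}},\ U^j_{0:t-d^{[j,k]}-1}:j\in\mathcal K\big\}.$$
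A strategy $\boldsymbol g$ consists of control laws $U^k_t=g^k_t(M^k_t)$. Its expected total cost is $\mathcal J(\boldsymbol g)$, and the least such cost is $\mathcal J^*$.

**Definition 1.** A strategy has *recall* $R$ if each $g^k_t$ uses only variables of $M^k_t$ with time index at least $t-R$. Let $\mathcal J^R$ be the least cost of such a strategy. The *price of forgetting* is
$$\Delta(R):=\sup\frac{\mathcal J^R-\mathcal J^*}{T},$$
where the supremum is over all regular systems on the network and all horizons $T$.

The laws may depend on $t$, so the agents keep a clock.

**Definition 2.** A *site* $e=(j,s)\in\mathcal K\times\mathbb Z$ is the index of a reading, and a *decision* $v=(k,t)\in\mathcal K\times\mathbb Z$ is the index of an action. Decision $v$ *sees* site $e$ if $s+d^{[j,k]}\le t$.

A decision at time $t$ sees every site of time at most $t-D$, and no site of time greater than $t$.

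**Lemma 1.** *Under any strategy, the action at a decision is a function of the readings at the sites that it sees.*

*Proof.* If $U^j_s\in M^k_t$, then $s<t$, and by the triangle inequality $(k,t)$ sees every site seen by $(j,s)$. The claim follows by induction on $t$. ∎

## III. Relays and Prescriptions

### A. Construction of Relays

**Definition 3.** Let $S$ be a finite set of sites, and obtain $S'$ from $S$ by replacing a site $e\in S$ with a site $e'\notin S$. This step is an *exchange* if one decision sees all of $S$ but not $e'$, and another sees all of $S'$ but not $e$. We call these decisions the *witnesses* of $S$ and $S'$, respectively.

Equivalently, each of $e$ and $e'$ is strictly the last site of $S\cup S'$ to reach some agent. Exchanges can be reversed and translated in time.

**Definition 4.** A *relay* is a finite sequence of exchanges that leads from a nonempty set $S$ to a translate of $S$ by a positive number of time steps. Its *size* is $|S|$. The *relay number* of the network is the largest size of a relay, or $0$ if there is none.

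Theorem 2, whose proof uses only these definitions, shows that the relay number is finite, and that it is positive exactly when $D\ge2$.

### B. Illustrative Example

In the three-agent example of [1, Section III-B], agents $2$ and $3$ communicate through agent $1$ over links of unit delay. The sequence
$$\{(2,0)\}\to\{(3,0)\}\to\{(2,1)\}$$
is a relay of size one. The second exchange is possible because agent $2$ has not received $Y^3_0$ by time $1$.

For two agents with delay three, the exchanges
$$\{(1,1),(1,2)\}\to\{(1,1),(2,2)\}\to\{(2,2),(2,3)\},$$
followed by their counterparts with the agents' roles swapped, form a relay of size two.

### C. Relationship Between Weighted Sequences and Relays

Readings can be rare to different degrees, so we need a version of relays with real weights. For an integer $h\ge1$, set
$$L_0:=2^{KD}+1,\qquad L_1:=2D(h+1)^2,\qquad L:=L_0+L_1+D. \tag{1}$$

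Let $v_0,\dots,v_m$ be decisions with times in $[0,L+D)$. A *run* is a site with time in $[0,L)$, together with a maximal interval of indices $i$ for which $v_i$ sees that site. A *weighting* $x$ gives each run a nonnegative weight. Let $x(i)$ be the total weight of the runs that contain $i$. Let $x(i-1,i)$ be the total weight of those that contain $i-1$ or $i$.

**Lemma 2 (Rounding Lemma).** *Suppose that $v_0$ has time less than $D$, and that some weighting satisfies:*

1. *$x(i)>h$ whenever $v_i$ has time less than $L$;*
2. *$x(i-1,i)\le h+1$ for $i=1,\dots,m$;*
3. *$x(m)=0$.*

*Then the network has a relay of size $h+1$.*

*Proof.* See Appendix A. ∎

### D. The Prescription Problem

**Definition 5.** A *cell based at* $\tau$ is a decision of time at least $\tau$, together with a reading for each site of time at least $\tau$ that the decision sees. A *plan of length $\ell$ at $\tau$* assigns an action to each such cell whose decision has time less than $\tau+\ell$. A *short plan* has length $D$.

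Up to translation, the set $\mathcal P$ of short plans does not depend on $\tau$, and $|\mathcal P|\le C$.

At stage $t$, a coordinator knows $H_t:=(Y_{0:t-1},U_{0:t-1})$ and holds a short plan $\rho_t$ at $t$. She selects a *prescription* $\Gamma_t$, which extends $\rho_t$ to the decisions of time $t+D$. The agents can follow it because they all know $H_t$ by that time.

Next, $Y_t$ is drawn, and $\rho_t$ determines $U_t$. Substituting $Y_t$ into the extended plan gives $\rho_{t+1}$. The belief $\Pi_t:=\mathbb P(X_t\in\cdot\,|H_t)$ evolves by
$$\Pi_{t+1}(x')\ \propto\ \sum_x\Pi_t(x)\,p(x'|x,U_t)\prod_k o^k(Y^k_t|x). \tag{2}$$
The pair $(\Pi_t,\rho_t)$ is the *information state*. Define
$$Q_t(\pi,\rho,\gamma):=\mathbb E\big[c(X_t,U_t)+V_{t+1}(\Pi_{t+1},\rho_{t+1})\,\big|\,\pi,\rho,\gamma\big],\qquad V_t:=\min_\gamma Q_t.$$
From time $T$ on, we let the system continue at zero cost, with $Q_t=V_t=0$. The *regret* at stage $t$ is
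$$Q_t(\Pi_t,\rho_t,\Gamma_t)-V_t(\Pi_t,\rho_t)\ge0.$$
Let $J_t(x,\sigma)$ be the expected cost from time $t$ on when $X_t=x$ and a plan $\sigma$ of infinite length is followed.

**Lemma 3.** *If $\rho_0$ minimizes $V_0(\Pi_0,\cdot)$, then $\mathcal J(\boldsymbol g)-\mathcal J^*$ is the expected sum of the regrets. Moreover,*
$$Q_t(\pi,\rho,\gamma)=\min_\sigma\sum_x\pi(x)J_t(x,\sigma),$$
*where $\sigma$ ranges over the plans that extend $(\rho,\gamma)$. In particular, $Q_t$ is concave in $\pi$.*

*Proof.* By Lemma 1, every strategy is induced by an initial short plan and a rule for selecting prescriptions. Conversely, every such choice is a strategy. The same correspondence holds for plans that start at time $t$. The coordinator faces a centralized partially observed problem with hidden state $X_t$, known state $\rho_t$, action $\Gamma_t$, and observation $Y_t$. Its dynamic program is the one above. This gives the formula for $Q_t$ and $\mathcal J^*=\min_\rho V_0(\Pi_0,\rho)$. The first claim follows by telescoping. ∎

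## IV. Results

### A. Properties of the Information States

The first property is that the values of any two information states differ by a bounded amount.

**Lemma 4.** *Let $\underline V_t:=\min_{x,\sigma}J_t(x,\sigma)$ and $B:=D+1+1/\alpha$. All values of $V_t$ and $Q_t$ lie in $[\underline V_t,\underline V_t+B]$.*

*Proof.* The lower bound follows from Lemma 3. For the upper bound, let $s:=t+D+1$. We may assume that $s<T$, since otherwise at most $D+1$ costs remain.

By time invariance, $\underline V_s\le\underline V_t$ and $\underline V_{s-1}\le\underline V_s+1$. Take a pair that attains $\underline V_{s-1}$, and condition on the most favorable value of $Y_{s-1}$. We obtain $x$, $u$, and a plan $\sigma$ at $s$ with
$$\sum_{x'}p(x'|x,u)\big(J_s(x',\sigma)-\underline V_s\big)\le1.$$
The terms are nonnegative. By Assumption 3, the sum is at most $1/\alpha$ when $(x,u)$ is replaced by any other pair. Thus, following $(\rho,\gamma)$ and then $\sigma$ costs at most $D+1+\underline V_s+1/\alpha$. ∎

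The second property is that the belief can be computed approximately from a window. Fix $N\ge1$. For $t\ge N$, obtain $\hat\Pi_t$ by starting (2) from the uniform distribution at time $t-N$. For $t<N$, let $\hat\Pi_t:=\Pi_t$. The *nominal rule* selects the first minimizer of $Q_t(\hat\Pi_t,\rho_t,\cdot)$ in a fixed order.

**Lemma 5.** *For every history, replacing $\Pi_t$ by $\hat\Pi_t$ changes $Q_t$ and $V_t$ by at most $\delta_N/2$, where $\delta_N:=Ce^{-\kappa N}$. Hence, the nominal rule has regret at most $\delta_N$ for every short plan.*

*Proof.* Hilbert's distance between positive vectors is
$$\log\max_{x,\tilde x}\frac{\pi(x)\pi'(\tilde x)}{\pi'(x)\pi(\tilde x)}.$$
By Birkhoff's theorem [10], a positive matrix whose rows are at pairwise distance at most $\Lambda$ contracts this distance by the factor $\tanh(\Lambda/4)$.

The rows of $p$ have a common support, on which we can take $\Lambda=2\log(1/\alpha)$. After one step of (2), both beliefs are mixtures of these rows, so their distance is at most $\Lambda$. Multiplication by a likelihood preserves the distance. After $N$ steps, it is therefore at most $\epsilon:=\Lambda\tanh(\Lambda/4)^{N-1}$.

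It follows that $\hat\Pi_t\ge(1-\epsilon)\Pi_t$ and $\Pi_t\ge(1-\epsilon)\hat\Pi_t$. By concavity and Lemma 4, $Q_t$ changes by at most $B\epsilon$, and so does $V_t$. ∎

### B. The Worst-Case Loss

The nominal rule need not have bounded recall, because $\rho_t$ can depend on the whole past. We now show how to move cheaply from $\rho_t$ to a plan that can be computed from recent data. Let $D\ge2$, let $h$ be the relay number, and let $L$ be given by (1).

Fix a state $x^\circ$. The *weight* of a reading $y$ of agent $k$ is
$$\log\frac{\max_{y'}o^k(y'|x^\circ)}{o^k(y|x^\circ)}\ge0.$$
The weight $w(z)$ of an assignment $z$ of readings to sites is the sum of the weights of those readings. Suppose that these sites have times in $[\tau,\tau+L+D)$. Conditioning on one reading at a time and using Assumptions 1–3, we have, under any plan,
$$\kappa_0e^{-w(z)}\le\mathbb P(z\,|H_\tau)\le\kappa_0^{-1}e^{-w(z)},\qquad\kappa_0:=(\alpha/n)^{K(L+D)}. \tag{3}$$

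A *long plan* at $\tau$ has length $L+D$. It specifies a short plan and the coordinator's choices for $L$ stages. We write $\operatorname{reg}(\sigma)$ for the expected sum of its $L$ regrets, given $H_\tau$.

A *record* assigns readings to all sites with times in $[\tau,\tau+L)$. A cell *fits* a record if they agree on their common sites. Fix a record $y^\circ$ of weight zero.

**Definition 6.** Let $\lambda>0$. A cell of a long plan is *rare* if its weight exceeds $\lambda$. A record is *light* if its weight is at most $(1+1/h)\lambda$. Join two rare cells whenever they fit a common light record. A cell is *old* if it is rare and its connected component contains a cell of time less than $\tau+D$.

**Lemma 6 (Splicing Lemma).** *Let $\sigma$ and $\sigma'$ be long plans that differ only on rare cells. Let their splice $\tilde\sigma$ equal $\sigma$ on old cells and $\sigma'$ elsewhere. Then:*

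1. *$\tilde\sigma$ and $\sigma$ begin with the same short plan;*
2. *on the record $y^\circ$, $\tilde\sigma$ and $\sigma'$ leave the same short plan at $\tau+L$;*
3. *$\operatorname{reg}(\tilde\sigma)\le\operatorname{reg}(\sigma)+\operatorname{reg}(\sigma')+Ce^{-(1+1/h)\lambda}$.*

*Proof.* 1) A cell of time less than $\tau+D$ is either old or not rare.

2) It suffices to show that no old cell fits $y^\circ$. Otherwise, a path of rare cells leads from a cell of time less than $\tau+D$ to a cell that fits $y^\circ$. Translate $\tau$ to $0$, and let $v_0,\dots,v_m$ be the decisions on this path.

Consecutive cells agree on their common sites in $[0,L)$, so the reading along each run is constant. Give the run $h/\lambda$ times the weight of that reading. This weighting satisfies the hypotheses of Lemma 2. We obtain a relay of size $h+1$, contrary to the definition of $h$.

3) For a record $y$, let
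$$\Phi_y(\sigma):=\mathbb E^\sigma\Big[\mathbf 1\{Y_{\tau:\tau+L-1}=y\}\Big(\sum_{t=\tau}^{\tau+L-1}c(X_t,U_t)+V_{\tau+L}(\Pi_{\tau+L},\rho_{\tau+L})-\underline V_{\tau+L}\Big)\Big|H_\tau\Big].$$
If $\sigma$ begins with $\rho$, then telescoping gives
$$\operatorname{reg}(\sigma)=\sum_y\Phi_y(\sigma)+\underline V_{\tau+L}-V_\tau(\Pi_\tau,\rho). \tag{4}$$
The term $\Phi_y(\sigma)$ depends only on the actions that $\sigma$ assigns to cells that fit $y$. By Lemma 4 and (3),
$$0\le\Phi_y(\sigma)\le(L+B)\kappa_0^{-1}e^{-w(y)}.$$

Let $\tilde\sigma'$ equal $\sigma'$ on old cells and $\sigma$ elsewhere. It begins with the same short plan as $\sigma'$. If $y$ is light, either all or none of the rare cells that fit $y$ are old. Therefore,
$$\Phi_y(\tilde\sigma)+\Phi_y(\tilde\sigma')=\Phi_y(\sigma)+\Phi_y(\sigma').$$
There are at most $n^{KL}$ other records, and each has weight above $(1+1/h)\lambda$. By (4),
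$$\operatorname{reg}(\tilde\sigma)+\operatorname{reg}(\tilde\sigma')\le\operatorname{reg}(\sigma)+\operatorname{reg}(\sigma')+Ce^{-(1+1/h)\lambda}.$$
Since $\operatorname{reg}(\tilde\sigma')\ge0$, the proof is complete. ∎

By checking recorded actions for about $R$ steps, the agents can identify the plan in use, except on cells of probability about $1/R$ or less. Splicing then costs about $R^{-1-1/h}$ per window. The next two lemmas make this precise and show that it cannot be improved.

**Lemma 7.** *If $D\ge2$, then $\Delta(R)\le CR^{-2-1/h}$ for all sufficiently large $R$.*

*Proof.* See Appendix B. ∎

**Lemma 8.** *Let $D\ge2$. For every sufficiently large $R$, there is a regular system with four readings and two actions per agent such that $\mathcal J^R-\mathcal J^*\ge\kappa TR^{-2-1/h}$ for all $T\ge2R$.*

*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem 1.** *Fix a word-of-mouth network with relay number $h$, an integer $n\ge4$, and $\alpha\in(0,1)$. Under Assumptions 1–3, the following holds for all sufficiently large $R$. If $D\ge2$, then*
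$$\kappa R^{-2-1/h}\le\Delta(R)\le CR^{-2-1/h}.$$
*If $D=1$, then $\Delta(R)\le Ce^{-\kappa R}$.*

*Proof.* The first claim follows from Lemmas 7 and 8.

The second is of the same kind as the results of [8], [9], and we include it for completeness. If $D=1$, a prescription is an arbitrary map from $Y_t$ to $\rho_{t+1}$. Let $\rho_t$ always be the first minimizer of $V_t(\hat\Pi_t,\cdot)$. By Lemma 5, each regret is at most $\delta_N$. At time $t$, every agent knows $H_{t-1}$ and $Y_{t-1}$. She computes $\hat\Pi_{t-1}$, $\rho_{t-1}$, $U_{t-1}$, $\hat\Pi_t$, and $\rho_t$ in this order, which needs recall $N+1$. ∎

**Remark 1.** For $D\ge2$, the window needed to guarantee a loss of $\varepsilon$ per step over all regular systems has order $\varepsilon^{-h/(2h+1)}$.

**Remark 2.** The power law is a worst case. If every positive sensor probability is at least $\mu$, the loss per step is exponentially small in $R$, with constants that also depend on $\mu$. This is proved at the end of Appendix B.

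## V. Evaluation of the Relay Number

Upper bounds on the relay number come from the following observation.

**Lemma 9.** *Let $\mathcal F$ be a set of decisions that contains all sufficiently late decisions and no sufficiently early ones. If there is a relay of size $h$, then some decision $v\notin\mathcal F$ sees sites $e_1,\dots,e_h$ with this property: for each $i$, some $u_i\in\mathcal F$ sees $e_1,\dots,e_{i-1}$ but not $e_i$.*

*Proof.* Extend the relay periodically in both directions, and traverse it from the future to the past. Consider the first exchange in which the witness $v$ of the current set lies outside $\mathcal F$. List the sites of that set as $e_1,\dots,e_h$, in the order of their most recent insertion. When $e_i$ was inserted, the current set contained $e_1,\dots,e_{i-1}$. Its witness belonged to $\mathcal F$ and did not see $e_i$. ∎

**Theorem 2.** *The relay number of every network satisfies*
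$$\Big\lfloor\frac{\bar D-1}{2}\Big\rfloor\le h\le\max_k\sum_j\max\{D-1-d^{[j,k]},0\}. \tag{5}$$
*The lower bound is attained whenever the network is a tree with a link in each direction along every edge. The delays in the two directions may differ.*

*Proof.* 1) *Lower bound.* Number the agents so that $a:=d^{[1,2]}$ and $b:=d^{[2,1]}$ add up to $\bar D$. Let $r:=\lfloor(\bar D-1)/2\rfloor$, and assume that $r\ge1$.

Start from $\{(1,1),\dots,(1,r)\}$. For $i=1,\dots,r$, replace $(1,r+1-i)$ by $(2,a-r+i)$. Among the sites involved, the removed one is strictly the last to reach agent $2$, because $r+1-i+a>a-r+i$. The inserted one is strictly the last to reach agent $1$, because $a-r+i+b>r+1-i$. Hence, each step is an exchange.

These exchanges move the set to agent $2$ and shift it by $a-r$. The same construction moves it back and shifts it by $b-r$. The total shift is $\bar D-2r\ge1$.

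2) *Upper bound.* Apply Lemma 9 to the set $\mathcal F$ of decisions that see all sites of time at most $0$. Then $v$ has time at most $D-1$, and the sites $e_i$ are distinct and have positive times. Counting such sites gives the bound.

3) *Trees.* Give each edge a length equal to its round-trip delay. On a longest path, choose the point $r$ at distance $\lceil\bar D/2\rceil$ from one end. Every vertex is within this distance of $r$. If $r$ is inside an edge, subdivide the edge there, splitting its two delays into nonnegative integers with the required round-trip lengths. Write $\mathrm{rt}(a):=d^{[r,a]}+d^{[a,r]}$.

Apply Lemma 9 with $\mathcal F:=\{(k',t'):t'\ge d^{[r,k']}\}$, and let $v=(k,t)$. Consider a site $e=(j,s)$ seen by $v$ and a decision $u=(k',t')\in\mathcal F$. Let $a$ and $b$ be the last vertices that the paths from $r$ to $j$ and to $k'$, respectively, share with the path from $r$ to $k$. Define the integers
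$$x(e):=s+d^{[j,r]},\qquad z(u):=t'+d^{[b,r]}-d^{[b,k']}.$$
Since $s+d^{[j,k]}\le t<d^{[r,k]}$, we have $s+d^{[j,a]}<d^{[r,a]}$, and thus $x(e)<\mathrm{rt}(a)$. Since $u\in\mathcal F$, we have $z(u)\ge\mathrm{rt}(b)$.

We claim that $u$ sees $e$ if and only if $x(e)\le z(u)$. If $\mathrm{rt}(a)\le\mathrm{rt}(b)$, both statements are true, the first because
$$s+d^{[j,a]}+d^{[a,k']}<d^{[r,k']}\le t'.$$
Otherwise, the paths from $j$ to $k'$ and from $j$ to $r$ both pass through $b$, and the two statements are the same inequality. Consequently,
$$0\le z(u_1)<x(e_1)\le z(u_2)<\dots<x(e_h)<\lceil\bar D/2\rceil.$$
Thus, $h\le\lceil\bar D/2\rceil-1=\lfloor(\bar D-1)/2\rfloor$. ∎

### A. Illustrative Examples

Theorems 1 and 2 give the following exact orders.

| Network | Relay number | Order of $\Delta(R)$ |
|---|---|---|
| Any network with $D=2$, including the example of [1] | $1$ | $R^{-3}$ |
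| All delays equal to $D\ge2$ | $D-1$ | $R^{-2-1/(D-1)}$ |
| Tree with symmetric delays and $D\ge2$ | $D-1$ | $R^{-2-1/(D-1)}$ |
| Two agents with delays $a,b$, where $a+b\ge3$ | $h=\lfloor(a+b-1)/2\rfloor$ | $R^{-2-1/h}$ |

For networks with cycles, the round-trip delay does not determine the exponent. Take agents $1,\dots,m$ and $1',\dots,m'$, with $m\ge3$. Join $i$ and $j'$ by unit-delay links in both directions whenever $i\ne j$. Then $D=3$, and (5) gives $h\le m+1$.

Choose one site of time $0$ or $1$ for each unprimed agent. The site of agent $i$ reaches $i'$ at time $3$ or later, while all the others reach $i'$ by time $2$. Hence, starting from $\{(1,0),\dots,(m-1,0)\}$, we can exchange $(i,0)$ for $(m,0)$ and then $(m,0)$ for $(i,1)$, for each $i<m$ in turn. Thus, $h\ge m-1$.

This network has a spanning tree of diameter at most six, whose relay number is at most five. Adding links can therefore raise the relay number by an arbitrary amount.

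### B. Comparison with the Common Information Approach

The information state has two parts. By Lemma 5, the belief can be replaced by a function of recent data at an exponentially small loss on every network. The power law comes entirely from the other part, the prescriptions that have been issued but not yet executed. In particular, when $D\ge2$, exponential filter stability does not imply a uniform exponential bound for truncating the common information.

## VI. Discussion and Concluding Remarks

For regular systems, we determined the exact order of the worst-case price of forgetting on every word-of-mouth network with a delay above one. The exponent depends on the network through a single integer, and does not depend on the mixing constant or on the alphabet bound $n\ge4$.

### A. Aspects of Computation and Implementation

An agent who can also store $\rho_t$, which takes a bounded number of bits, can follow the nominal rule at an exponentially small loss. Theorem 1 measures the cost of doing without this register. We have not optimized its constants, which grow quickly with $K$ and $D$.

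The relay number is computable, because Lemma 2 has a converse with weights $0$ and $1$. Given a relay of size $h+1$, list it as in Step 1 of Appendix C. Start just after the last set with a site of negative time, and stop at a set whose times are all at least $L$. Ignore sites of time at least $L$, and move decisions later than $L+D-1$ to that time. Giving weight one to the remaining sites of each set satisfies Lemma 2. Existence of a relay of size $h+1$ is thus a reachability question in a finite graph, and (5) bounds the sizes to be tested.

### B. Future Research Directions

We do not know whether the relay number can be computed in polynomial time. It would also be useful to know how the constants in Theorem 1 grow with the network, since they determine when the asymptotic rate becomes visible.

## Appendix A: Proof of Lemma 2

We round the weighting, extend condition 1 to every index, and round again. Conditions 1 and 3 imply that $m\ge1$.

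*Step 1.* We first prove a rounding statement. Let $\mathcal N$ be a set of indices. Suppose that a weighting has $x(i)>h$ for $i\in\mathcal N$ and $x(i-1,i)\le h+1$ for all $i$. We claim that there is an integer weighting $x'$, which vanishes wherever $x$ does, such that
$$x'(i)\ge h+1\ \ (i\in\mathcal N),\qquad x'(i-1,i)\le h+2\ \ (1\le i\le m). \tag{6}$$

Consider the polytope of pairs $(x',\omega)$, with $x'\ge0$ supported where $x$ is positive, defined by
$$x'(i)\ge\omega\ \ (i\in\mathcal N),\qquad x'(i-1,i)\le\omega+1,\qquad h\le\omega\le h+1.$$
It contains a point with $\omega>h$. Order the first two families of constraints as $0,(0,1),1,(1,2),\dots,m$. The column of each run has consecutive ones, and the column of $\omega$ is constantly $-1$.

A matrix with consecutive ones in each column is totally unimodular. This property is preserved by changing the signs of rows or columns and by adding unit rows. With integer right-hand sides, the polytope therefore has integer vertices [14, Chapter 19]. A vertex that maximizes $\omega$ has $\omega=h+1$, which proves the claim.

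Apply the claim to the indices whose decisions have time less than $L$. Call the result $x'$, and note that $x'(m)=0$.

*Step 2.* For each integer $s\in[L_0,L_0+L_1)$, call $(1,s+D)$ the *marker* of $s$. Its time is less than $L$. A decision that sees this marker sees all sites of time at most $s$. Hence, the part of $x'(i)$ that comes from those sites has a constant value $\beta$ along each run of the marker.

Define a weighting $x_s$ as follows. Keep $x'$ on the runs of sites of time at most $s$. Give each run of the marker the weight $\max\{h+1-\beta,0\}$. Give all other runs weight zero.

If $v_{i-1}$ or $v_i$ sees the marker, then $x_s(i-1,i)=\max\{\beta,h+1\}\le h+2$. Otherwise, $x_s(i-1,i)\le x'(i-1,i)\le h+2$.

Let $t$ be the time of $v_i$. If $s\ge t$, then $t<L$ and $x_s(i)=x'(i)\ge h+1$. If $s\le t-2D$, then $v_i$ sees the marker, and again $x_s(i)\ge h+1$. Thus, this inequality fails for fewer than $2D$ values of $s$.

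*Step 3.* Let $\bar x$ be the average of the $L_1$ weightings $x_s$. By (1), for every index,
$$\bar x(i)>\Big(1-\frac1{(h+1)^2}\Big)(h+1)=\frac{h(h+2)}{h+1},\qquad\bar x(i-1,i)\le h+2.$$
Apply Step 1 to $\frac{h+1}{h+2}\bar x$, now with $\mathcal N=\{0,\dots,m\}$. We obtain an integer weighting that satisfies (6) at every index. Let $S_i$ be the set of sites of its positive runs that contain $i$.

The sites of $S_0$ have times less than $D$. Since $x'(m)=0$, the sites of $S_m$ are markers, with times at least $L_0+D$. In particular, no positive run contains both $0$ and $m$. Each positive run is therefore adjacent to an index outside it, and (6) forces its weight to be one. Hence,
$$|S_i|\ge h+1,\qquad|S_{i-1}\cup S_i|\le h+2.$$
By the maximality of runs, $v_i$ sees all of $S_i$ and no site of $S_{i\pm1}\setminus S_i$.

A set of size $h+2$ contains its neighbors in the sequence. Delete all such sets, and then delete consecutive repetitions. Successive remaining sets differ by an exchange. They have size $h+1$ and lead from a subset of $S_0$ to a subset of $S_m$.

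*Step 4.* For each integer $s\in[D,L_0+D)$, take the first set in this sequence whose times all exceed $s$. It arose by removing a site of time at most $s$. Its witness does not see that site, so the witness has time less than $s+D$. The times in the set therefore lie in $(s,s+D)$.

After translation by $-s$, there are at most $2^{KD}<L_0$ possibilities for the set. Two values of $s$ give the same one, and the exchanges between the corresponding sets form a relay of size $h+1$. ∎

## Appendix B: Proof of Lemma 7

We construct and analyze a strategy in five steps. The coordinator starts with an optimal $\rho_0$ and uses the nominal rule unless we state otherwise.

*Step 1: Schedule.* Let $N$ be large, and let $m:=\lfloor N^{1/3}\rfloor$. A *round* consists of $L+D$ stages. An *epoch* consists of $m$ *trials* followed by $D$ closing stages. Trial $i$ has $N_i:=\lfloor N/i^2\rfloor$ rounds and uses the threshold
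$$\lambda_i:=\log\frac{\kappa_0N_i}{2|\mathcal P|},$$
which is positive for large $N$. The length $N_e$ of an epoch satisfies $N\le N_e\le2N(L+D)+D$.

Within each epoch, trials are conducted until one succeeds. The nominal rule is then used for the rest of the epoch. If all trials fail, the closing stages prescribe fixed actions, and so leave a fixed short plan.

*Step 2: A trial.* At the start of the trial, create one *candidate* for each element of $\mathcal P$. Update each candidate by the nominal rule, using the recorded readings and actions. Discard it when it predicts an action different from the recorded one. The coordinator's own plan remains a candidate as long as she follows the nominal rule.

At the start of a round, each surviving candidate defines a *nominal long plan*, obtained by running the nominal rule for $L$ stages against every possible record. By Lemma 5, this plan has regret at most $L\delta_N$. Call the round *quiet* if these long plans differ only on rare cells.

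In the first quiet round, let $\sigma$ be the coordinator's own nominal long plan. Let $\sigma'$ be that of the first surviving candidate in a fixed order. She follows their splice for $L$ stages, which is possible by part 1 of Lemma 6. The trial *succeeds* if there is a quiet round and the record in the first one is $y^\circ$. A trial contains at most one splice.

*Step 3: Probability of success.* Consider a round such that neither it nor any earlier round of the trial is quiet. Some candidate's nominal long plan differs from the coordinator's on a cell that is not rare. By (3), that cell is realized with conditional probability at least $\kappa_0e^{-\lambda_i}$. The candidate is then discarded during the round, since it follows its nominal long plan up to its first wrong prediction.

At most $|\mathcal P|$ candidates can be discarded. The expected number of such rounds is therefore at most $|\mathcal P|e^{\lambda_i}/\kappa_0=N_i/2$. By Markov's inequality, there is a quiet round with probability at least $1/2$. By (3), the trial succeeds with probability at least $\kappa_0/2$, whatever the preceding history.

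*Step 4: Regret.* By Lemmas 4–6, the expected regret in one epoch is at most
$$N_e\delta_N+\sum_{i=1}^m\Big(1-\frac{\kappa_0}2\Big)^{i-1}\Big(2L\delta_N+CN_i^{-1-1/h}\Big)+DB\Big(1-\frac{\kappa_0}2\Big)^m.$$
Since $N_i\ge N/(2i^2)$, this is at most $CN^{-1-1/h}$. For $T\ge N$, at most $2T/N$ epochs begin. Lemma 3 then bounds the loss per step by $CN^{-2-1/h}$.

*Step 5: Recall.* Consider the readings and actions in one epoch and in the $N$ steps before it. Without reference to the coordinator's own plan, these data determine the candidates, the quiet rounds, the plans $\sigma'$, and the first successful trial.

By part 2 of Lemma 6, they also determine the short plan left by a success, and hence the short plan at the end of the epoch. If no trial succeeds, that final plan is fixed.

Each prescription can therefore be computed from the data of the current epoch so far, the previous epoch, and the $N$ steps before that. The strategy has recall $2N_e+N+D$. Choose $N$ of order $R$ so that this is at most $R$. For $T<N$, we have $\mathcal J^R=\mathcal J^*$, and the proof is complete. ∎

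*Proof of Remark 2.* Theorem 1 covers $D=1$. For $D\ge2$, use the fixed threshold $\lambda:=1+K(L+D)\log(1/\mu)$, for which no cell is rare. Every splice is then the coordinator's own nominal plan.

Let an epoch have $N$ trials of $\lceil2|\mathcal P|e^\lambda/\kappa_0\rceil$ rounds each. Steps 3 and 5 apply as before, and the recall is linear in $N$. The expected regret of every stage is at most $\delta_N+B(1-\kappa_0/2)^N$. ∎

## Appendix C: Proof of Lemma 8

We first use a penalty that depends directly on recent readings and actions. In the last step, we realize it in a regular system.

*Step 1: The relay.* Extend a relay of size $h$ periodically. For each exchange, list its two sets with their witnesses. This gives pairs $(v_i,S_i)$, $i\in\mathbb Z$, such that $|S_i|=h$ and $|S_i\cup S_{i+1}|\le h+1$. Within this union, $v_i$ sees exactly $S_i$ and $v_{i+1}$ sees exactly $S_{i+1}$.

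Let $t_i$ be the time of $v_i$. Let $\nu$ be the period of the list, so that increasing $i$ by $\nu$ translates the pair by a fixed positive time. Choose an integer $\ell$ such that $|t_{i+1}-t_i|\le\ell$ and all sites of $S_i$ have times at least $t_i-\ell$.

*Step 2: The penalty.* Each reading consists of two bits: an alarm that is on with probability $q$, and a fair coin. All these bits are independent. Let $Z_s$ be the coin of agent $1$ at time $s$, and let
$$G_t:=\bigoplus_{0\le s\le t-D}Z_s.$$
A decision of time $t$ is *called* if it sees at least $h$ alarms that are on and have times at least $t-\ell$. Actions are binary. The penalty $\phi_t$ equals $1$ if either of the following occurs, and $0$ otherwise:

- a decision of time $t$ is not called and has action $1$;
- two called decisions $(k,s)$ and $(k',s')$, with $s,s'\in[t-\ell,t]$, have $U^k_s\oplus G_s\ne U^{k'}_{s'}\oplus G_{s'}$.

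Set all bits of negative time to zero. Then $\phi_t$ is a fixed function of the readings and actions at times $t-2\ell-D,\dots,t$. With perfect recall, the agents avoid every penalty by playing $G_t$ when called and $0$ otherwise. Choose $q$ so that
$$KR\binom{K(\ell+1)}{h}q^h=\frac14. \tag{7}$$

*Step 3: Consistency along the relay.* Fix a strategy with recall $R$ and an interval of $2R$ times within the horizon. Let $\Sigma$ be the expected total penalty in this interval. For large $R$, the interval contains all decisions and sites of a stretch $i_0\le i\le i_1$ with $t_{i_1}-t_{i_0}>R+\ell+1$.

Let $a_i$ be the action at $v_i$ when we turn on the alarms of $S_i$, leave all other bits unchanged, and rerun the strategy from time $0$. Let $b_i:=a_i\oplus G_{t_i}$.

If we turn on the alarms of $S_i\cup S_{i+1}$, both $v_i$ and $v_{i+1}$ are called. By Lemma 1, their actions are $a_i$ and $a_{i+1}$. The modified readings have the conditional distribution given that these alarms are on, an event of probability at least $q^{h+1}$. Hence,
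$$\mathbb E\big[\phi_{\max\{t_i,t_{i+1}\}}\big]\ge q^{h+1}\,\mathbb P(b_i\ne b_{i+1}).$$
Each time occurs on the left for at most $\nu$ indices. Summing gives
$$\mathbb P(b_{i_0}\ne b_{i_1})\le\nu q^{-h-1}\Sigma. \tag{8}$$

*Step 4: The forgotten coin.* Let $t^*:=t_{i_1}-\ell$. Since the recall is $R$, the action $a_{i_1}$ is a function of the readings from time $t^*-R$ on and the actions at times in $[t^*-R,t^*)$. Turning on the alarms of $S_{i_1}$ does not change those actions. Let $a^*$ be the value of this function when they are all replaced by zero.

A nonzero action is either called or penalized. By (7) and a union bound,
$$\mathbb P(a^*\ne a_{i_1})\le\tfrac14+\Sigma. \tag{9}$$
The coin $Z_{t_{i_0}+1}$ comes after $t_{i_0}$ and before $t^*-R$, so neither $b_{i_0}$ nor $a^*$ depends on it. For $R\ge D$, it is a term of $G_{t_{i_1}}$. Therefore,
$$\mathbb P\big(a^*\oplus G_{t_{i_1}}\ne b_{i_0}\big)=\tfrac12.$$
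Together with (8) and (9), this gives $(1+\nu q^{-h-1})\Sigma\ge1/4$. By (7), $\Sigma\ge\kappa R^{-1-1/h}$. Summing over disjoint intervals, the expected total penalty is at least $\kappa TR^{-2-1/h}$ for $T\ge2R$.

*Step 5: A regular realization.* To *blur* a bit is to flip it independently with probability $(1-\eta)/2$, where $\eta\in(0,1)$. Let $X_t$ consist of:

- a copy of $Y_{t-i}$ blurred $i+1$ times, for $0\le i\le2\ell+D$;
- a copy of $U_{t-i}$ blurred $i$ times, for $1\le i\le2\ell+D$.

The initial state uses blurred zeros for negative times. A transition shifts and blurs the stored bits, appends a blurred copy of $U_t$, and draws the blurred copy of $Y_{t+1}$ afresh from its marginal distribution. Sensor $k$ draws its reading from the conditional distribution given its own blurred copy $\tilde y$. The readings are then distributed as in Step 2, and Assumption 2 holds.

Each value of a blurred bit has probability between $(1-\eta)/2$ and $(1+\eta)/2$. Also,
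$$o^k(y|x)=\mathbb P(y)\,\frac{\mathbb P(\tilde y\,|\,y)}{\mathbb P(\tilde y)}.$$
Thus, all ratios in Assumption 3 tend to one as $\eta\to0$, uniformly in $q$. Fix $\eta$ so that Assumption 3 holds.

Encode bits as $\pm1$, and expand $\phi_t$ as a multilinear polynomial. Keep the variables of $U_t$. Replace every other variable by its stored copy divided by $\eta^j$, where $j$ is the number of times that copy was blurred. Call the result $\tilde\phi(X_t,U_t)$.

The flips are independent of the readings, and hence of the actions. Therefore, $\mathbb E[\tilde\phi(X_t,U_t)]=\mathbb E[\phi_t]$ under every strategy. Moreover, $|\tilde\phi|\le C_1$ for a constant $C_1$ that does not depend on $q$. The cost
$$c:=\frac{C_1+\tilde\phi}{2C_1}$$
lies in $[0,1]$ and scales all differences in expected penalty by $1/(2C_1)$. The bound of Step 4 completes the proof. ∎

## References

[1] A. Dave and A. A. Malikopoulos, "The prescription approach to decentralized stochastic control with word-of-mouth communication," arXiv:1907.12125, 2019.

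[2] P. Varaiya and J. Walrand, "On delayed sharing patterns," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[3] M. Aicardi, F. Davoli, and R. Minciardi, "Decentralized optimal control of Markov chains with a common past information set," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[4] A. Nayyar, A. Mahajan, and D. Teneketzis, "Optimal control strategies in delayed sharing information structures," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, vol. 23, 2022.

[7] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning," arXiv:2409.04351, 2024.

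[8] O. Mrani-Zentar and S. Yüksel, "Decentralized stochastic control in standard Borel spaces: Centralized MDP reductions, near optimality of finite window local information, and Q-learning," preprint, 2024.

[9] X. Liu and K. Zhang, "Partially observable multi-agent reinforcement learning with information sharing," arXiv:2308.08705, 2023.

[10] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[11] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, 2004.

[12] N. F. Travers and J. P. Crutchfield, "Exact synchronization for finite-state sources," *J. Stat. Phys.*, vol. 145, 2011.

[13] J. van den Berg and C. Maes, "Disagreement percolation in the study of Markov fields," *Ann. Probab.*, vol. 22, 1994.

[14] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
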